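\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{IndexTerms}{Index Terms}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ot}{\widetilde O}
\newcommand{\one}{\mathbf 1}

\title[Greedy centered KeRF in proportional dimension]{The exact test error of the greedy centered KeRF with many weak independent features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study kernel random forests (KeRF) whose trees split at midpoints, along the best of $q$ random coordinates according to the CART criterion. The whole sample is used both for the splits and for the leaves. The data come from two balanced classes with $d$ weak, conditionally independent binary signals, and $d$ is proportional to the sample size $n$. We compute the exact asymptotic classification error of the infinite forest for all $q\le n^{1-\varepsilon}$ and all depths $k\le(1+o(1))\log_2n$, and the expected error of forests with at least $n^\varepsilon$ trees. At depth $\lceil\log_2n\rceil$, the infinite forest classifies every training point correctly with high probability. For Gaussian effect sizes it also attains the smallest limiting error of any learning rule if and only if $q=o(k^2\log k)$, and its error tends to $1/2$ when $q/(k^2\log k)\to\infty$. The proofs rest on extending the equivalence between centered and directional forests to data-dependent splits.
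\end{abstract}

\maketitle

\begin{IndexTerms}
Random forests, kernel methods, directional trees, interpolation, high-dimensional classification.
\end{IndexTerms}

\section{Introduction}

Breiman's random forest \cite{BR} grows deep trees. At each node it draws $q$ of the $d$ features (the parameter \emph{mtry}) and lets the responses decide which of them is split. The method often predicts well with many weak features, even when it fits all the training labels \cite{Wyn}. One would like to know how its error depends on the depth, on $q$ and on the number of trees, and whether fitting the noise has a cost.

The sharpest answers concern trees that ignore the responses. The centered forest of \cite{BR04} was analysed by Biau \cite{Bia} and Klusowski \cite{Klu}, and Scornet \cite{S} introduced its kernel version, the centered KeRF. Arnould, Boyer and Scornet \cite{Interp} proved that the centered KeRF can remain consistent with about $n$ leaves per tree. Iakovidis and Arcozzi \cite{IA} improved the rate. These rates are logarithmic, as the bound of Lin and Jeon \cite{Lin} for deep non-adaptive forests in fixed dimension leads one to expect. Both \cite{Interp} and \cite{IA} contrast this with singular kernel estimators, which interpolate and are rate optimal \cite{BRT}.

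For response-dependent splits, high-dimensional consistency is known under sparsity or impurity-decrease conditions \cite{SZ,Chi,KT}. Precise risk expansions have been obtained for population versions of the splitting rule \cite{Mei,Mei2}. The regularizing role of $q$ was emphasized in \cite{MZ}. Chen, Klusowski, Tan and Yu \cite{CKTY} showed that randomized forward selection, a linear analogue of a forest, reweights least squares coefficients according to their ranks when the design is orthogonal. Nakayama \cite{Nak} showed that a fixed number of trees fails on dense weak signals when $n$ is fixed and $d\to\infty$. For linear classifiers, exact errors with $d$ comparable to $n$ are well understood \cite{FF,DW}. We know of no published counterpart for deep forests whose splits are chosen on the training sample.

Our starting point is another result of \cite{IA}: the infinite centered KeRF does not change if the splitting direction is drawn once per level instead of once per node. There it serves to simplify the algorithm. We use it to analyse adaptive forests.

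\subsection{Contributions of the article}

We first observe that this equivalence holds for data-dependent splitting rules. An infinite forest of depth $k$ is therefore an average of trees that each read at most $kq$ features. Using this representation, we show that in the two-class model of Section \ref{sec:error} the greedy centered KeRF is asymptotically a linear classifier, and we compute its weights. The following is a consequence of Theorems \ref{th:main}, \ref{th:train} and \ref{th:gauss}. Here $\Phi$ is the standard normal distribution function.

\begin{theorem*}
Assume the model {\rm(A1)} of Section \ref{sec:error} with $\mathcal N(0,\tau^2)$ effect sizes, $\tau>0$, and let $d/n\to\gamma\in(0,\infty)$. Let $k=\lceil\log_2n\rceil$ and $q\le n^{1-\varepsilon}$, and suppose that $q/(k^2\log k)\to\lambda\in[0,\infty]$. Then, with probability tending to one, the infinite greedy centered KeRF classifies all training points correctly. Its test error converges in probability to
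\[
\Phi\Bigl(-\frac{\Delta_*}{\sqrt{1+\lambda/8}}\Bigr),\qquad \Delta_*=\frac{\sqrt\gamma\,\tau^2}{\sqrt{1+\tau^2}} .
\]
The smallest expected test error of any learning rule converges to $\Phi(-\Delta_*)$.
\end{theorem*}

Thus an adaptive forest with no pruning, subsampling or sample splitting can fit every label and still be asymptotically optimal, constant included. In this model the loss comes from greedy selection near the root, and the deep levels repair it.

Several ingredients have precedents. Averaging over random feature subsets is Ho's random subspace method \cite{Ho}, and drawing features per level is an option in the XGBoost software. H\'ajek projections of forests with respect to the observations are used in \cite{MH,WA}; we project with respect to the features. The smoothing of a selection rule by subsampling goes back to B\"uhlmann and Yu \cite{BY}. Linearization of data-independent kernels in proportional dimension is due to El Karoui \cite{EK}.

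\section{Notation and preliminaries}

The sample is $\mathcal D_n=((X_i,Y_i))_{i\le n}$ with $X_i\in[0,1]^d$. We use the same letter $t$ for a cell and for the set of indices of the observations in it, and put
\[
N_t=\#t,\qquad S_t=\sum_{i\in t}Y_i,\qquad \nu_\ell=n2^{-\ell}.
\]
The randomization of a tree is $\Theta$, and $t_\Theta(x)$ is the leaf containing $x$. The root has level $0$, and $0/0=0$. For $e=(j,b)$, the \emph{digit} $\xi_e(x)$ equals $1$ or $-1$ according as the $b$-th binary digit of $x_j$ is $1$ or $0$. We write $\xi_j=\xi_{(j,1)}$.

\subsection{Forests and their kernel versions}

For independent $\Theta_1,\dots,\Theta_M$, the KeRF \cite{S} and the ordinary forest are
\[
\tilde m_{M,n}(x)=\frac{\sum_{r\le M}S_{t_{\Theta_r}(x)}}{\sum_{r\le M}N_{t_{\Theta_r}(x)}},
\qquad
m_{M,n}(x)=\frac1M\sum_{r\le M}\frac{S_{t_{\Theta_r}(x)}}{N_{t_{\Theta_r}(x)}} .
\]
Replacing the averages over $r$ by $\E_\Theta$ gives the infinite forests $\tilde m_{\infty,n}$ and $m_{\infty,n}$. For labels in $\{-1,1\}$ we classify by the sign, and the value $0$ counts as an error.

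\subsection{The greedy centered tree}

The tree is built as follows.
\begin{itemize}
\item[1)] Fix a depth $k\ge1$ and a number of candidates $q\le d$.
\item[2)] At each node, draw a uniformly random ordered list of $q$ distinct coordinates.
\item[3)] For each listed coordinate, consider the two halves $t_+,t_-$ of the cell $t$ and the CART gain $S_{t_+}^2/N_{t_+}+S_{t_-}^2/N_{t_-}-S_t^2/N_t$.
\item[4)] Split at the midpoint of the coordinate with the largest gain, breaking ties by the order of the list.
\end{itemize}
Steps 2)--4) are applied to all nodes of levels $0,\dots,k-1$, including pure and empty ones. For binary labels the gain is the Gini criterion. For $q=1$ this is the centered tree. Following \cite{Interp}, the case $2^k\ge n$ is called the \emph{mean interpolation regime}.

\section{Directional trees with data-dependent splits}

Consider any tree algorithm of depth at most $k$ in which the split of a node, or the decision to stop, is a function of the data, the branch leading to the node, and a seed attached to the node. The seeds are i.i.d. In the \emph{directional version}, all nodes of a level share one seed. For greedy trees the seed is the list of candidates, so nodes of the same level may still choose different coordinates.

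\begin{theorem}\label{th:dir}
For every sample and every $x$, the leaf containing $x$ has the same law in the two versions. Hence $\tilde m_{M,n}(x)$ and $m_{M,n}(x)$ have the same laws in the two versions for every $M$, and the infinite forests coincide.

Suppose moreover that each split is along one of $q$ uniformly drawn coordinates, with $kq\le d$. Then, under any product probability measure for $x$, the ANOVA components of $m_{\infty,n}$ of order at least $s\ge1$ have total variance at most $(kq/d)^s\max_iY_i^2$.
\end{theorem}

For centered trees, the first part recovers \cite[Theorem 1]{IA}. The theorem also covers Breiman's depth-limited trees with optimized thresholds.

\section{The test error in proportional dimension}\label{sec:error}

The remaining results use the following assumptions.

\begin{itemize}
\item[(A1)] The size $n$ is even, and exactly $n/2$ of the labels equal each of $1$ and $-1$. The \emph{effect sizes} $\theta_1,\dots,\theta_d$ are i.i.d.\ with a fixed symmetric sub-Gaussian law $\pi$, and $\mu_j=\tanh(\theta_j/\sqrt n)$. Given the effect sizes, the $X_i$ are independent, and a point with label $y$ has density
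\[
\prod_{j\le d}\bigl(1+y\mu_j\xi_j(x)\bigr),\qquad x\in[0,1]^d .
\]
\item[(A2)] As $n\to\infty$, we have $d/n\to\gamma\in(0,\infty)$ and $1\le k\le(1+o(1))\log_2n$. Also $1\le q\le n^{1-\varepsilon}$ for some fixed $\varepsilon>0$.
\end{itemize}

Assumption (A1) is the naive Bayes model for binary features, embedded in the cube by uniform jitter. Each feature is too weak to be detected reliably, but together they carry a signal of order one. Let $(X,Y)$ be a new observation with a uniform label. The test error of $f$ is
\[
\mathcal R(f)=\PP\bigl(Yf(X)\le0\mid f,\theta_1,\dots,\theta_d\bigr).
\]

Let $\theta\sim\pi$ and $Z\sim\mathcal N(0,1)$ be independent, and put $\zeta=\theta+Z$. Define
\begin{gather*}
W_\ell=2^{-\ell/2}\theta+Z,\qquad H_\ell(u)=\PP(|W_\ell|\le u),\qquad \psi_\ell(u)=q\,u\,H_\ell(|u|)^{q-1},\\
\Psi_\ell(z)=2^{\ell/2}\,\E\,\psi_\ell\bigl(2^{-\ell/2}z+\sqrt{1-2^{-\ell}}\,Z\bigr),\qquad \Psi=\sum_{\ell=0}^{k-1}\Psi_\ell,\\
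\|\Psi\|^2=\E\Psi(\zeta)^2,\qquad \Delta_n=\sqrt\gamma\,\frac{\E[\theta\Psi(\zeta)]}{\|\Psi\|}.
\end{gather*}
The \emph{score} of feature $j$ is $z_j=n^{-1/2}\sum_iY_i\xi_j(X_i)$.

\begin{theorem}\label{th:main}
Assume {\rm(A1)} and {\rm(A2)}. With probability tending to one, $\tilde m_{\infty,n}(X)$ has the same sign as $\sum_j\Psi(z_j)\xi_j(X)$, and
\[
\mathcal R(\tilde m_{\infty,n})=\Phi(-\Delta_n)+o_{\PP}(1).
\]
If $k\le(\frac12-\varepsilon)\log_2n$, both statements also hold for the ordinary forest $m_{\infty,n}$.
\end{theorem}

The term $\Psi_\ell$ is the contribution of level $\ell$. At the root it is a smooth threshold that keeps roughly the largest fraction $1/q$ of the scores. A node of level $\ell$ sees only a fraction $2^{-\ell}$ of the sample, which blurs the threshold. For large $\ell$ one has $\Psi_\ell(z)\approx a_qz$, where
\[
a_q=\E\max_{i\le q}Z_i^2\asymp\log(2q)
\]
and the $Z_i$ are independent standard normal variables.

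The next result accounts for the number of trees. Put $V_n=n^{-1}\E\sum_tS_t^2$, where the sum runs over the leaves of one tree.

\begin{theorem}\label{th:finite}
Assume {\rm(A1)}, {\rm(A2)} and $M\ge n^\varepsilon$. For the greedy centered KeRF and for its directional version,
\[
\E\,\mathcal R(\tilde m_{M,n})=\Phi\Biggl(-\frac{\sqrt\gamma\,\E[\theta\Psi(\zeta)]}{\sqrt{\|\Psi\|^2+d\,2^kV_n/M}}\Biggr)+o(1).
\]
Moreover, $V_n=n^{o(1)}$ and $\|\Psi\|^2=qn^{o(1)}$. Hence the expected error is $\Phi(-\Delta_n)+o(1)$ if $M\ge2^kn^{1+\varepsilon}/q$, and it tends to $1/2$ if $n^\varepsilon\le M\le2^kn^{1-\varepsilon}/q$.
\end{theorem}

\section{Interpolating forests and optimality}

We first show that deep forests fit all the training labels. Under (A2), the hypothesis of the next theorem holds throughout the mean interpolation regime.

\begin{theorem}\label{th:train}
Assume {\rm(A1)}, {\rm(A2)} and $2^k\ge qn^\varepsilon$. With probability tending to one, $Y_i\tilde m_{\infty,n}(X_i)>0$ for all $i\le n$. If also $k\le(\frac12-\varepsilon)\log_2n$, the same holds for $m_{\infty,n}$.
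\end{theorem}

For Gaussian effect sizes, the distance from optimality is explicit. Let $\alpha_p$ be the coefficients of $\psi(u)=qu(2\Phi(|u|)-1)^{q-1}$ in the orthonormal Hermite basis $(\mathsf h_p)$, and set
\[
r_\ell=\Bigl(\frac{1+\tau^2}{2^\ell+\tau^2}\Bigr)^{1/2},\qquad
\Gamma_{q,k}=\sum_{p\ge3}\frac{\alpha_p^2}{a_q^2}\Bigl(\frac1k\sum_{\ell<k}r_\ell^{\,p-1}\Bigr)^2 .
\]

\begin{theorem}\label{th:gauss}
Assume {\rm(A1)} and {\rm(A2)} with $\pi=\mathcal N(0,\tau^2)$, $\tau>0$, and let $\Delta_*=\sqrt\gamma\,\tau^2/\sqrt{1+\tau^2}$.
\begin{enumerate}
\item The infimum of $\E\mathcal R$ over all learning rules tends to $\Phi(-\Delta_*)$.
\item $\Delta_n=\Delta_*(1+\Gamma_{q,k})^{-1/2}$.
\item $\Gamma_{1,k}=0$. For $q\ge2$, the number $\Gamma_{q,k}$ is strictly decreasing in $k$, and $\Gamma_{q,k}\asymp q/(k^2\log q)$. As $q\to\infty$, uniformly in $k$,
\[
\Gamma_{q,k}\sim\frac{q}{4k^2\log q}.
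\]
\end{enumerate}
In particular, if $k\to\infty$, the infinite KeRF is asymptotically optimal if and only if $q=o(k^2\log k)$.
\end{theorem}

The customary choice $q=\lfloor\sqrt d\rfloor$ therefore has limiting error $1/2$ in this model. This effect sets in slowly: for $q=100$ and $k=14$, the expression $q/(4k^2\log q)$ is still below $0.03$.

\section{Conclusions}

Sharing the randomization within a level leaves an infinite adaptive forest unchanged and exhibits it as a $U$-statistic in the features. Under (A1) and (A2), this gives the exact classification error as a function of the depth, the number of candidates and the number of trees. For Gaussian effect sizes and $q\ge2$, greater depth improves the infinite forest. The price is that more trees are needed to approach it.

Theorems \ref{th:main}--\ref{th:gauss} concern the sign of the forest, not its value as a regression estimate. They do not cover optimized thresholds, bootstrap resampling, dependent features or unbalanced classes. For ordinary leaf averaging, they are proved only for infinite forests of depth at most $(\frac12-\varepsilon)\log_2n$.

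\section{Proofs of theorems}

\subsection{The directional representation}

\begin{lemma}\label{lem:avg}
Let $v$ be a square-integrable random element of a Hilbert space. Let $(\Pi_\alpha)$ be projections onto mutually orthogonal subspaces, with $\PP(\Pi_\alpha v\neq0)\le p$ for each $\alpha$. Then
\[
\sum_\alpha\|\Pi_\alpha\E v\|^2\le p\,\E\sum_\alpha\|\Pi_\alpha v\|^2 .
\]
\end{lemma}

\begin{proof}
Apply the Cauchy--Schwarz inequality to $\E[\one\{\Pi_\alpha v\ne0\}\Pi_\alpha v]$ and sum over $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dir}]
In both versions, the branch of $x$ down to level $\ell$ is determined by the seeds of the earlier levels. The seed used next is independent of these and has the common law. By induction, the branch has the same law in both versions. The predictions at $x$ are functions of $M$ independent copies of its leaf, which proves the first part.

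A directional tree depends on $x$ only through the coordinates in its $k$ lists. Its ANOVA component indexed by a set $D$ vanishes unless all of $D$ is listed, and this has probability at most $(kq/d)^{|D|}$. Lemma \ref{lem:avg} concludes the proof.
\end{proof}

From now on (A1) and (A2) hold, and all trees are directional. Thus $\Theta$ consists of $k$ independent lists. We write $\mathcal P_\ell$ for the set of nodes of level $\ell$, and $e(t)$ for the digit that splits $t$. Put
\[
\delta=kq/d\le n^{-\varepsilon/2},\qquad \ell_0=\lceil(\log\log n)^2\rceil ,
\]
where the inequality holds for large $n$. The number $2^{\ell_0}$ is $n^{o(1)}$ and exceeds every power of $\log n$. A union bound over the levels gives
\begin{equation}\label{eq:list}
\PP(\text{each coordinate $j$ is listed at least $b_j$ times})\le\delta^{\sum_jb_j}.
\end{equation}

The notation $\Ot$ hides a fixed power of $\log n$. A quantity is \emph{negligible} if it is $O(n^{-C})$ for every $C$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. For example, $\max_j|\theta_j|\le\log n$ w.o.p. The variables below have moments bounded by powers of $n$, so negligible events can be discarded from expectations. All estimates are uniform in the level.

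The law of the data is invariant under permutations within the classes. It is also invariant under exchanging the classes and reflecting all points by $x\mapsto1-x$. These operations commute with growing the tree, and the second changes the sign of every $S_t$. We call them the \emph{symmetries}. They act transitively on the observations.

\subsection{One node and one column}

A digit $e$ defines the vector $U=(Y_i\xi_e(X_i))_{i\le n}$. Put
\[
A_t=\sum_{i\in t}U_i,\qquad B_t=\sum_{i\in t}Y_iU_i .
\]
We write $A_{t,e}$ when the digit must be named. The halves of $t$ determined by $e$ have $N_{t_\pm}=(N_t\pm B_t)/2$ and $S_{t_\pm}=(S_t\pm A_t)/2$. Hence the gain is
\begin{equation}\label{eq:gain}
G_t=\frac{(A_t-S_tB_t/N_t)^2}{N_t-B_t^2/N_t},
\end{equation}
which is an even function of the restriction $U|_t$.

A \emph{generic column} is obtained by drawing $\theta\sim\pi$ and then i.i.d.\ signs $U_1,\dots,U_n$ with mean $\mu=\tanh\beta$, where $\beta=\theta/\sqrt n$. Its score is $z=n^{-1/2}\sum_iU_i$. The first digits of the $d$ coordinates give independent generic columns $U^1,\dots,U^d$. The other digits give independent fair signs.

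Call a set $t$ of observations \emph{regular at level $\ell$} if
\[
|N_t-\nu_\ell|+|S_t|\le(\sqrt{\nu_\ell}+1)\log^3n .
\]

\begin{lemma}\label{lem:reg}
W.o.p., for all $\ell\le k$, every dyadic box of volume $2^{-\ell}$ is regular at level $\ell$.
\end{lemma}

\begin{proof}
There are $\exp(O(\log^2n))$ such boxes. If $\max_j|\theta_j|\le\log n$, a box of volume $2^{-\ell}$ has probability $2^{-\ell}(1+O(n^{-1/2}\log^2n))$ under either class. By Bernstein's inequality for the two class counts, it fails to be regular with probability at most $\exp(-c\log^3n)$. A union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:couple}
Let $t$ be a fixed set that is regular at level $\ell$, where $\nu_\ell\ge2^{\ell_0}$. For any sign vector with $A_t,B_t=\Ot(\sqrt{\nu_\ell})$,
\[
\sqrt{G_t}=|A_t|/\sqrt{\nu_\ell}+\Ot(\nu_\ell^{-1/2}).
\]
A generic column satisfies this hypothesis w.o.p. It can be coupled with a standard normal $Z$, independent of $\theta$, so that w.o.p.
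\[
A_t/\sqrt{\nu_\ell}=2^{-\ell/2}\theta+Z+\Ot(\nu_\ell^{-1/2}).
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:gain}, and the second from Hoeffding's inequality. For the third, we use the quantile coupling of a binomial $(N,p)$ variable with the normal variable of the same mean and variance. Uniformly in $p\in[1/4,3/4]$, their difference is $O(1+u^2)$ whenever the standardized binomial value $u$ satisfies $|u|\le c\sqrt N$; see \cite{KMT,MaZ}. Conditionally on $\theta$, this gives $A_t=N_t\mu+\sqrt{N_t(1-\mu^2)}\,Z+\Ot(1)$ w.o.p. It remains to insert $N_t=\nu_\ell+\Ot(\sqrt{\nu_\ell})$.
\end{proof}

Taking $t$ to be the root couples $z$ with $\zeta=\theta+Z$, so that $z-\zeta=\Ot(n^{-1/2})$ w.o.p. We use this coupling independently for each coordinate.

\begin{lemma}\label{lem:odd}
Fix $\theta$, and let the $U_i$ be i.i.d.\ signs with mean $\tanh\beta$, where $\beta=\theta/\sqrt n$. Let $t$ range over disjoint sets of observations, and let $f_t$ be an odd function of $U|_t$. Then
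\[
\E f_t=\E[f_t\tanh(\beta A_t)],\qquad \E\Bigl(\sum_tf_t\Bigr)^2\le(1+\theta^2)^2\sum_t\E f_t^2 .
\]
\end{lemma}

\begin{proof}
The probabilities of a configuration on $t$ and of its opposite have ratio $e^{2\beta A_t}$. This gives the identity. Consequently
\[
(\E f_t)^2\le\beta^2\,\E A_t^2\;\E f_t^2\le(\theta^2+\theta^4)\frac{N_t}n\,\E f_t^2 .
\]
Since $\sum_tN_t\le n$, Cauchy--Schwarz gives $(\sum_t\E f_t)^2\le(\theta^2+\theta^4)\sum_t\E f_t^2$. The $f_t$ are independent, so the variance of their sum is at most $\sum_t\E f_t^2$.
\end{proof}

\subsection{Linearization}

Put
\[
T_\Theta(x)=S_{t_\Theta(x)}/\nu_k,\qquad F=\E_\Theta T_\Theta .
\]
The infinite KeRF has the sign of $F$, and $|T_\Theta|\le2^k\le n^2$. For a finite set $J$ of digits, let $\widehat T_\Theta(J)$ be the coefficient of $\xi_J=\prod_{e\in J}\xi_e$ in the Walsh expansion of $T_\Theta$. The next lemma shows that a single greedy tree has little weight in low degrees, however deep it is within (A2).

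\begin{lemma}\label{lem:low}
For every fixed $s$, we have $\E\sum_{|J|\le s}\widehat T_\Theta(J)^2=\Ot(1/n)$.
\end{lemma}

\begin{proof}
The labels sum to zero, so telescoping along the branch of $x$ gives
\[
T_\Theta(x)=\sum_{\ell<k}\sum_{t\in\mathcal P_\ell}\one_t(x)\,\xi_{e(t)}(x)\,A_{t,e(t)}/\nu_\ell .
\]
For a box $t$ of level $\ell$, write $\one_t=2^{-\ell}\sum_J\epsilon_{t,J}\xi_J$. Here $\epsilon_{t,J}=\pm1$ if $J$ is a subset of the $\ell$ digits defining $t$, and $\epsilon_{t,J}=0$ otherwise. Then $\widehat T_\Theta(\emptyset)=0$ and
\begin{equation}\label{eq:coef}
\widehat T_\Theta(J)=\frac1n\sum_{\ell<k}\sum_{e\in J}D_{\ell,e,J},\qquad
D_{\ell,e,J}=\sum_{t\in\mathcal P_\ell}\epsilon_{t,J\setminus e}\,A_{t,e}\one\{e(t)=e\}.
\end{equation}
Choose a constant $\kappa$ with $d\delta^\kappa\le n^{-10}$. By \eqref{eq:list} and $|T_\Theta|\le n^2$, we may discard those $\Theta$ that list some coordinate $\kappa$ or more times.

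Fix one of the remaining $\Theta$ and a digit $e=(j,b)$. Grow an auxiliary tree with the same lists, in which $e$ may not be chosen. A node whose only candidate is $e$ gets no children. Let $\mathcal P^e_\ell$ be the nodes of level $\ell$ of this tree. Let $I_{t,e}$ indicate that the unrestricted rule, applied to $t$, would choose $e$. Removing a losing candidate does not change the winner, so
\[
D_{\ell,e,J}=\sum_{t\in\mathcal P^e_\ell}\epsilon_{t,J\setminus e}\,A_{t,e}I_{t,e}\prod_{t'\text{ strict ancestor of }t}(1-I_{t',e}).
\]

Condition on the effect sizes and on all training digits except $e$. The auxiliary tree is then fixed. Each $I_{t',e}$ is an even function of $U|_{t'}$, and it vanishes unless $j$ is listed at the level of $t'$. Group the terms by their ancestors at the first level where $j$ is listed. Each group is an odd function of $U$ restricted to that ancestor. Apply Lemma \ref{lem:odd}, bound the factor $1-I_{t',e}$ by $1$, and repeat inside each group at the next level where $j$ is listed. After fewer than $\kappa$ steps we obtain, conditionally,
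\[
\E D_{\ell,e,J}^2\le(1+\theta_j^2)^{2\kappa}\sum_{t\in\mathcal P^e_\ell}\epsilon_{t,J\setminus e}^2\,\E[A_{t,e}^2I_{t,e}].
\]
For given $t$ and $e$, at most $(k+1)^s$ sets $J\ni e$ with $|J|\le s$ contribute. Also $A_{t,e}^2=\Ot(N_t)$ w.o.p. By Cauchy--Schwarz in \eqref{eq:coef}, it is now enough to show, for each $\ell$, that
\[
\sum_ep_e=\Ot(1),\qquad\text{where}\quad p_e=\frac1n\E\sum_{t\in\mathcal P^e_\ell}N_tI_{t,e}
\]
and the expectation includes $\Theta$.

Suppose $b\ge2$. Then $I_{t,e}=1$ requires that $j$ was already split on the branch of $t$. Until the first split along $j$, every observation follows the same branch in the auxiliary tree and in the true tree. A true branch uses at most $k$ coordinates, and $b\le k$. These digits therefore contribute at most $k^2$ in total.

Suppose $b=1$. Call a coordinate of list $\ell$ \emph{new} if it is in no earlier list, and \emph{old} otherwise. Condition on the earlier lists and on the set, but not the order, of the coordinates in list $\ell$. Assume that this set contains $j$ and exactly $q'-1$ other new coordinates. The first-digit columns of these $q'$ coordinates are i.i.d.\ and independent of $\mathcal P^e_\ell$, and their order is uniform. Hence, conditionally,
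\begin{equation}\label{eq:exch}
\frac1n\E\sum_{t\in\mathcal P_\ell^{(j,1)}}N_t\,\one\{j\text{ beats all other new coordinates on }t\}\le\frac1{q'} .
\end{equation}
Given that $j$ is in list $\ell$, any $r$ specified other entries are all old with probability at most $(2\delta)^r$. Thus
\begin{equation}\label{eq:qprime}
\E(q-q')\le2\delta q,\qquad\PP(q'<q/2)\le2^q(2\delta)^{q/2}=O(\sqrt\delta/q).
\end{equation}
It follows that $\sum_jp_{(j,1)}\le q\,\E[1/q']=O(1)$.
\end{proof}

We now define the weight that the forest gives to a generic column $U$. Let $\mathcal Q_\ell$ be the partition of the observations at level $\ell$ of a tree grown on $d-1$ coordinates, independently of $U$. Take $q-1$ further independent generic columns, called the competitors. Let $I_t$ indicate that $U$ beats all of them on $t$, with ties broken by an independent uniform order. Set
\[
g_\ell(U)=\frac q{\sqrt n}\,\E\Bigl[\sum_{t\in\mathcal Q_\ell}A_tI_t\Bigm|U\Bigr],\qquad g=\sum_{\ell<k}g_\ell .
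\]

\begin{lemma}\label{lem:lin}
With $\rho_n=(1-q/d)^{k-1}\to1$,
\[
\E\int\Bigl(F(x)-\frac{\rho_n}{d\sqrt n}\sum_jg(U^j)\xi_j(x)\Bigr)^2dx=o\Bigl(\frac q{dn}\Bigr).
\]
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:avg} to the randomness of $\Theta$, in the $L^2$ space of the data and a uniform $x$. Note that $\Ot(\delta^2/n)=o(q/(dn))$.

\emph{Step 1: the nonlinear terms.} The coefficient $\widehat T_\Theta(J)$ vanishes unless $j$ is listed at least $b$ times for every $(j,b)\in J$. By \eqref{eq:list}, this has probability at most $\delta^{|J|}$. For nonempty $J$ the probability is also at most $\delta^2$, unless $J$ is a single first digit. The terms of $F$ with $|J|>s$ therefore have squared norm at most $\delta^sn^4$, which is below $n^{-10}$ for a large fixed $s$. By Lemma \ref{lem:low}, the remaining terms other than the $\xi_j$ have squared norm $\Ot(\delta^2/n)$.

\emph{Step 2: projection on one column.} At the same cost, we discard from the coefficient of each $\xi_j$ those $\Theta$ that list $j$ more than once. Take the Hoeffding decomposition of what remains with respect to the $d$ independent coordinates of the training data. A component involving some $j'\ne j$ vanishes unless both $j$ and $j'$ are listed, which has probability at most $\delta^2$. Discarding these components, for all $j$ together, again costs $\Ot(\delta^2/n)$.

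By \eqref{eq:coef}, the coefficient of $\xi_j$ has become $\rho_n(d\sqrt n)^{-1}\sum_\ell g^*_\ell(U^j)$, where
\[
g_\ell^*(U^j)=\frac q{\sqrt n}\,\E\Bigl[\sum_{t\in\mathcal P_\ell}A_{t,(j,1)}I_t^*\Bigm|U^j,\ j\text{ is listed at level $\ell$ only}\Bigr]
\]
and $I_t^*$ indicates that $t$ is split along $j$. Under this conditioning, $\mathcal P_\ell$ is distributed as $\mathcal Q_\ell$ and is independent of $U^j$.

\emph{Step 3: the old competitors.} Replace each old coordinate in list $\ell$ by an independent generic column, which we call a substitute. This turns $I_t^*$ into $I_t$ and $g_\ell^*$ into $g_\ell$. Given everything except $U^j$, the variable $A_t(I_t-I_t^*)$ is an odd function of $U^j|_t$. By Jensen's inequality and Lemma \ref{lem:odd}, up to a negligible term,
\[
\E(g_\ell-g_\ell^*)^2=\Ot(q^2p),\qquad p=\frac1n\E\sum_tN_t|I_t-I_t^*| .
\]
We read $p$ as a probability, with $t$ the node of a uniformly chosen observation.

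There are $q'$ new coordinates, including $j$. If $I_t\ne I_t^*$, then $j$ is the best of them, and the following event $E_t$ occurs: an old coordinate or a substitute beats all $q'$ of them. By exchangeability of the new coordinates, $j$ is the best with probability $1/q'$ given $E_t$ and $q'$. The event $E_t$ can occur in three ways.
\begin{itemize}
\item A given substitute beats all the new coordinates. This has probability $1/(q'+1)$.
\item A given old coordinate has not been split on the branch of $t$, and it beats all the new coordinates. Then $t$ is a node of the auxiliary tree of its first digit. By \eqref{eq:exch}, this has probability at most $1/(q'+1)$.
\item Some listed coordinate has already been split on the branch of $t$. Averaged over list $\ell$, this has probability at most $\delta$.
\end{itemize}
The bounds \eqref{eq:qprime} remain valid under the present conditioning, and so
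\[
p\le\PP(q'<q/2)+\frac2q\Bigl(\frac{4\,\E(q-q')}q+\delta\Bigr)=O(\sqrt\delta/q).
\]
The cost of this step, summed over all levels and coordinates, is $\Ot(q\sqrt\delta/(dn))=o(q/(dn))$.
\end{proof}

\subsection{Computing the weights}

\begin{lemma}\label{lem:weights}
We have $\|\Psi\|^2\ge q/2$ and $|\Psi(u)|=\Ot(q)(1+|u|^3)$. For a generic column,
\[
\|g(U)-\Psi(z)\|_2+\|\Psi(z)-\Psi(\zeta)\|_2=o(\|\Psi\|).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: bounds on $\Psi$.} Each $\psi_\ell$ is odd and nondecreasing, so each $\Psi_\ell(u)$ has the sign of $u$. With $\zeta_i$ independent copies of $\zeta$, it follows that
\[
\|\Psi\|^2\ge\E\psi_0(\zeta)^2=\frac{q^2}{2q-1}\,\E\max_{i\le2q-1}\zeta_i^2\ge\frac q2 .
\]
The normal density satisfies $\Phi'(u)\le(1+|u|)(1-\Phi(u))$. Averaging over $\theta$ gives
\[
H_\ell'(u)\le(1+u+\log n)(1-H_\ell(u))
\]
up to a negligible term. Since $(q-1)H^{q-2}(1-H)\le1$ for $H\in[0,1]$, we obtain
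\begin{equation}\label{eq:lip}
(H_\ell^{q-1})'(u)=O(u+\log n),\qquad u\ge0 .
\end{equation}
Now $\Psi_\ell'(u)=\E\psi_\ell'(2^{-\ell/2}u+\sqrt{1-2^{-\ell}}Z)$, so $|\Psi'(u)|=\Ot(q)(1+u^2)$. This gives the bound on $|\Psi|$. It also gives $\|\Psi(z)-\Psi(\zeta)\|_2=\Ot(q/\sqrt n)=o(\sqrt q)$.

\emph{Step 2: levels $\ell\le\ell_0$.} In this step $\eta$ denotes a quantity bounded by $n^{-1/2+o(1)}$. Fix $U$ whose sums over the two classes are $O(\sqrt n\log n)$, which holds w.o.p. By the symmetries, given its class counts, a node $t$ of $\mathcal Q_\ell$ is the union of independent uniform subsets of the two classes. By Lemma \ref{lem:reg} we may assume that these counts are regular. The formulas for sampling without replacement show that
\[
\E A_t=\nu_\ell z/\sqrt n+\Ot(1),\qquad \operatorname{Var}A_t=\nu_\ell(1-2^{-\ell})+\Ot(\sqrt{\nu_\ell}).
\]
A hypergeometric variable is distributed as a sum of independent Bernoulli variables \cite{VM}. Hence $A_t,B_t=\Ot(\sqrt{\nu_\ell})$ w.o.p. For $\ell\ge1$, the Berry--Esseen theorem also shows that $A_t/\sqrt{\nu_\ell}$ is within Kolmogorov distance $\eta$ of $\mathcal N(2^{-\ell/2}z,1-2^{-\ell})$. For $\ell=0$ it equals $z$.

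Apply Lemma \ref{lem:couple} to $U$ and to the competitors, and use \eqref{eq:lip}. This gives, w.o.p.,
\[
\E[I_t\mid U,t]=H_\ell(|A_t|/\sqrt{\nu_\ell})^{q-1}+O(\eta).
\]
So each of the $2^\ell$ nodes contributes $2^{-\ell/2}\E\psi_\ell(A_t/\sqrt{\nu_\ell})+O(q\eta)$ to $g_\ell(U)$. The function $\psi_\ell$ has total variation $\Ot(q)$ on the relevant range $|u|=\Ot(1)$. The Kolmogorov bound therefore yields $g_\ell(U)=\Psi_\ell(z)+O(q\eta)$. Since $q\le n^{1-\varepsilon}$, the sum of these errors is $o(\sqrt q)$.

\emph{Step 3: the levels $\ell>\ell_0$ are linear.} Let $A_t^*$ be the value of $A_t$ for the winner among $U$ and its competitors. By exchangeability,
\[
c_\ell:=\frac qn\,\E\sum_{t\in\mathcal Q_\ell}A_t^2I_t=\frac1n\,\E\sum_{t\in\mathcal Q_\ell}(A_t^*)^2 .
\]
For a generic column, $|A_t|/\sqrt{N_t}\le|\theta|+|A_t-N_t\mu|/\sqrt{N_t}$ is uniformly sub-Gaussian. Hence $c_\ell=O(\log(2q))=O(a_q)$. We claim that
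\begin{equation}\label{eq:deep}
\|g_\ell-c_\ell z\|_2=o(a_q)+\Ot\bigl(\sqrt q\,2^{-\ell_0/2}\bigr).
\end{equation}

Fix the effect size $\theta$ of $U$, with $|\theta|\le\log n$. Denote the corresponding expectation by $\E_\theta$, and put $c_\ell(\theta)=\frac qn\E_\theta\sum_tA_t^2I_t$. Under both $\E_\theta$ and $\E_0$, w.o.p.\ every node satisfies $N_t/n=\Ot(2^{-\ell_0})$ and $A_t^2=\Ot(N_t)$. Then $\beta A_t$ and $N_t\beta^2$ are uniformly $o(1)$. The likelihood ratio $e^{\beta A_t}(\cosh\beta)^{-N_t}$ of $U|_t$ is therefore $1+o(1)$, and so $c_\ell(\theta)=(1+o(1))c_\ell(0)+o(1)$. Averaging over $\theta$, we conclude that $c_\ell(\theta)=c_\ell+o(a_q)$ uniformly.

Take the Hoeffding decomposition of $g_\ell$ in $U_1,\dots,U_n$ under $\E_\theta$. By Lemma \ref{lem:odd}, the constant term is
\[
\frac q{\sqrt n}\,\E_\theta\sum_tA_tI_t\tanh(\beta A_t)=\theta\,(c_\ell+o(a_q)).
\]
The symmetries leave $g_\ell$ invariant and act transitively on the $U_i$. So the linear term is a multiple of $z-\sqrt n\mu$, with coefficient $\operatorname{Cov}_\theta(g_\ell,z)/(1-\mu^2)$. Again by Lemma \ref{lem:odd},
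\begin{align*}
\operatorname{Cov}_\theta(g_\ell,z)&=\frac qn\,\E_\theta\sum_tA_tI_t(A_t-N_t\mu)\\
&=c_\ell(\theta)-\frac qn\,\E_\theta\sum_tN_t\mu A_tI_t\tanh(\beta A_t)=c_\ell+o(a_q),
\end{align*}
because each summand in the last sum lies between $0$ and $N_t\beta^2A_t^2I_t$. The constant and linear terms thus add up to $c_\ell z+o(a_q)(1+|\theta|+|z|)$.

For the other terms, apply Lemma \ref{lem:avg} to the randomness of the partition, the competitors and the order. A component of $\sum_tA_tI_t$ indexed by two or more observations vanishes unless they lie in one node. By the symmetries, this has probability at most $\E\max_tN_t/(n/2-1)=\Ot(2^{-\ell_0})$. Given this randomness, the summands $A_tI_t$ are independent, so the expected conditional variance of $qn^{-1/2}\sum_tA_tI_t$ is at most $qc_\ell(\theta)$. The terms of order at least two therefore have squared norm $\Ot(q2^{-\ell_0})$. This proves \eqref{eq:deep}.

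\emph{Step 4: the slope.} If $\ell_0<\ell\le\log_2n-\ell_0$, Lemma \ref{lem:couple} gives, w.o.p.,
\[
|A_t^*|/\sqrt{\nu_\ell}=\max_{i\le q}|Z_i|+\Ot(2^{-\ell_0/2}).
\]
Hence $c_\ell=a_q+o(1)$ at these levels. There are $o(\log n)$ later levels, they occur only when $k\sim\log_2n$, and each has $c_\ell=O(a_q)$. With $k'=\max(k-\ell_0-1,0)$, summing \eqref{eq:deep} gives
\begin{equation}\label{eq:deepsum}
\Bigl\|\sum_{\ell_0<\ell<k}g_\ell-k'a_qz\Bigr\|_2=o(k'a_q+\sqrt q).
\end{equation}

It remains to compare with $\Psi_\ell$. Let $\ell>\ell_0$, $h=2^{-\ell/2}$, $|u|\le\log n$ and $W\sim\mathcal N(hu,1-h^2)$. Since $\psi_\ell$ is odd,
\[
\Psi_\ell(u)=h^{-1}\,\E\Bigl[\psi_\ell(W)\tanh\frac{huW}{1-h^2}\Bigr].
\]
On $[-\log n,\log n]$, the densities of $W$ and $W_\ell$ both equal $(1+o(1))\Phi'$ up to a negligible term. Also $\E[W_\ell\psi_\ell(W_\ell)]$ is the expected maximum of $q$ independent copies of $W_\ell^2$, which is $a_q+o(1)$. Hence $\Psi_\ell(u)=(1+o(1))a_qu$ uniformly.

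Since all the $\Psi_\ell$ have the same sign, this implies $\|\Psi\|\ge ck'a_q$. It also allows us to replace $k'a_qz$ by $\sum_{\ell_0<\ell<k}\Psi_\ell(z)$ in \eqref{eq:deepsum}. Together with Steps 1 and 2, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Put
\[
\sigma_n=\frac{\|\Psi\|}{\sqrt{dn}},\qquad w_j=\frac{\Psi(\zeta_j)}{\sqrt d\,\|\Psi\|},\qquad\Lambda=\sum_jw_j\xi_j .
\]
Lemmas \ref{lem:lin} and \ref{lem:weights} give
\begin{equation}\label{eq:L2}
\E\int(F/\sigma_n-\Lambda)^2\,dx\to0,
\end{equation}
and the same holds with $z_j$ in place of $\zeta_j$. Given its label and the effect sizes, the test point has a density with squared $L^2$ norm
\[
\prod_j(1+\mu_j^2)\le\exp\Bigl(\sum_j\theta_j^2/n\Bigr)=O_{\PP}(1).
\]
By Cauchy--Schwarz, $F(X)/\sigma_n-\Lambda(X)\to0$ in probability.

By Lemma \ref{lem:weights}, $\E\Psi(\zeta)^4=\Ot(q^2)\|\Psi\|^2=\Ot(q)\|\Psi\|^4$. Thus $\E\sum_jw_j^4\to0$, and $\sum_jw_j^2\to1$ in probability. The sum $\sum_jw_j\mu_j$ has mean $\Delta_n+o(1)$ and variance at most $\E[\theta^2\Psi(\zeta)^2]/(n\|\Psi\|^2)=o(1)$.

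Given the data, the $\theta_j$ and the $\zeta_j$, the signs $Y\xi_j(X)$ are independent with means $\mu_j$. By the Berry--Esseen theorem, the conditional law of $Y\Lambda(X)$ is within Kolmogorov distance $o_{\PP}(1)$ of $\mathcal N(\Delta_n,1)$. The same is then true of $YF(X)/\sigma_n$. This gives the error formula. Since the normal density is bounded, it also gives the agreement of the signs.

For the ordinary forest, let $T_\Theta'(x)=S_{t_\Theta(x)}/N_{t_\Theta(x)}$. By Lemma \ref{lem:reg}, $T'_\Theta-T_\Theta=\Ot(1/\nu_k)$ w.o.p. For uniform $x$, view this difference as a function of $d$ independent blocks, the $j$-th block consisting of the $j$-th coordinates of the data and of $x$. It depends only on the listed blocks. By the symmetries, it has mean zero for every $\Theta$. Lemma \ref{lem:avg}, applied to its Hoeffding components, gives
\[
\E\int(m_{\infty,n}-F)^2dx=\Ot(\delta/\nu_k^2).
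\]
If $k\le(\frac12-\varepsilon)\log_2n$, then $\nu_k^2\ge n^{1+2\varepsilon}$ and this is $o(\sigma_n^2)$. So \eqref{eq:L2} holds for $m_{\infty,n}$, and the rest of the argument is unchanged.
\end{proof}

\subsection{Training error and finite forests}

\begin{lemma}\label{lem:V}
We have $n^{-o(1)}\le V_n\le\Ot(1)$.
\end{lemma}

\begin{proof}
There are at most $\min(2^k,n)$ nonempty leaves, so Lemma \ref{lem:reg} gives the upper bound. For the lower bound we use the identity
\[
\sum_{t\in\mathcal P_{\ell+1}}S_t^2=\frac12\sum_{t\in\mathcal P_\ell}\bigl(S_t^2+A_{t,e(t)}^2\bigr).
\]
Take $\ell=\min(k-1,\lfloor\log_2n\rfloor-\ell_0)$. With probability at least $1-\delta$, the first coordinate of list $\ell$ is new. Its first digit $e$ then satisfies $\E[A_{t,e}^2\mid\mathcal P_\ell]\ge N_t$.

Lemma \ref{lem:reg}, applied to the halves of $t$, shows that w.o.p.\ all candidates satisfy the first hypothesis of Lemma \ref{lem:couple}. The winner has the largest gain, so $A_{t,e(t)}^2\ge A_{t,e}^2-\Ot(\sqrt{\nu_\ell})$. Thus $\E\sum_{t\in\mathcal P_\ell}A_{t,e(t)}^2\ge(1-o(1))n$. Iterating the identity gives $V_n\ge(1-o(1))2^{\ell-k}=n^{-o(1)}$.
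\end{proof}

\begin{lemma}\label{lem:U}
Attach i.i.d.\ blocks of variables to the $d$ coordinates. Let $\chi_\Theta$ be a function of the listed blocks that is unchanged when the coordinates are relabelled in both the lists and the blocks. If $|\chi_\Theta|\le K$, then w.o.p.
\[
|\E_\Theta\chi_\Theta-\E\chi_\Theta|\le K\sqrt\delta\,\log n .
\]
\end{lemma}

\begin{proof}
Generate $\Theta$ by first drawing its pattern of repetitions and then filling the pattern from a uniform ordered $kq$-tuple of distinct coordinates. This exhibits $\E_\Theta\chi_\Theta$ as a $U$-statistic of order $kq$ in $d$ variables, with kernel bounded by $K$. By Hoeffding's inequality for $U$-statistics \cite{Hoe}, a deviation of size $u$ has probability at most $2\exp(-\lfloor1/\delta\rfloor u^2/(2K^2))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:train}]
Fix $i$. Let $\chi_\Theta=Y_iS_{t_\Theta(X_i)}$, truncated at $K=(\sqrt{\nu_k}+1)\log^3n$. By Lemma \ref{lem:reg}, w.o.p.\ the truncation is inactive for all $\Theta$ at once. Since $\sum_iY_iS_{t_\Theta(X_i)}=\sum_tS_t^2$, the symmetries show that $\E\chi_\Theta=V_n$ up to a negligible term.

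By Lemma \ref{lem:U}, w.o.p.\ $\E_\Theta\chi_\Theta$ differs from $V_n$ by
\[
\Ot\bigl(\sqrt{q/2^k}+\sqrt\delta\bigr)=\Ot(n^{-\varepsilon/4}).
\]
This is $o(V_n)$ by Lemma \ref{lem:V}. Hence $Y_i\tilde m_{\infty,n}(X_i)>0$ w.o.p., and a union bound over $i$ proves the first claim.

For the ordinary forest, w.o.p.\ all leaves have $N_t=(1+o(1))\nu_k$. The same argument applies to $\nu_kY_iT'_\Theta(X_i)$, truncated at $2K$, whose mean is $(1+o(1))V_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:finite}]
By Theorem \ref{th:dir}, the two versions have the same expected error. Lemmas \ref{lem:avg} and \ref{lem:low}, together with Step 1 of Lemma \ref{lem:lin}, give $\E\int F^2=\Ot(\delta/n)$. By \eqref{eq:L2}, $\sigma_n^2=\Ot(\delta/n)$. Hence $q/2\le\|\Psi\|^2\le\Ot(q)$.

Condition on $Y$, and include the $j$-th coordinate of $X$ in the $j$-th block. By Lemma \ref{lem:reg}, w.o.p.\ the variable $\nu_kT_\Theta(X)^2$ is at most $n^{o(1)}$ for all $\Theta$. W.o.p.\ every leaf has test probability $(1+o(1))2^{-k}$, so this variable has mean $(1+o(1))V_n$. Truncating and applying Lemmas \ref{lem:V} and \ref{lem:U}, we get
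\[
\E_\Theta T_\Theta(X)^2=(1+o_{\PP}(1))V_n/\nu_k .
\]
Also $F(X)^2=O_{\PP}(\sigma_n^2)=o_{\PP}(V_n/\nu_k)$.

Given the data and the test point, the $M$ values $T_{\Theta_r}(X)$ are therefore i.i.d.\ with mean $F(X)$ and variance $(1+o_{\PP}(1))V_n/\nu_k$. With probability tending to one, they are bounded by $n^{o(1)}$ standard deviations. Since $M\ge n^\varepsilon$, the Berry--Esseen theorem shows that the conditional probability of an error is
\[
\Phi(-YF(X)/s_n)+o_{\PP}(1),\qquad s_n^2=\frac{V_n}{\nu_kM}.
\]
The law of $YF(X)/\sigma_n$ is within Kolmogorov distance $o(1)$ of $\mathcal N(\Delta_n,1)$. As $\Phi$ is monotone and bounded, the expected error is
\[
\Phi\bigl(-\Delta_n(1+s_n^2/\sigma_n^2)^{-1/2}\bigr)+o(1),\qquad \frac{s_n^2}{\sigma_n^2}=\frac{d\,2^kV_n}{M\|\Psi\|^2}.
\]
The last assertions follow because $|\Delta_n|\le(\gamma\E\theta^2)^{1/2}$.
\end{proof}

\subsection{Gaussian effect sizes}

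\begin{proof}[Proof of Theorem \ref{th:gauss}]
(1) Given the sample, the signs $Y\xi_j(X)$ are independent with means $\hat\mu_j=\E[\mu_j\mid z_j]$. The other digits of $X$ carry no information. The best rule is therefore the sign of $\sum_j\operatorname{artanh}(\hat\mu_j)\xi_j(X)$.

The posterior law of $\theta_j$ is proportional to $e^{\theta z_j}\cosh^{-n}(\theta/\sqrt n)\,\pi(d\theta)$. By dominated convergence, $\sqrt n\hat\mu_j-\tau^2z_j/(1+\tau^2)\to0$ locally uniformly in $z_j$. Jensen's inequality gives $\E(\sqrt n\hat\mu_j)^4\le\E\theta^4$. Hence $\sum_j\hat\mu_j^2\to\Delta_*^2$ and $\max_j|\hat\mu_j|\to0$ in probability. By the central limit theorem, the error of the best rule tends to $\Phi(-\Delta_*)$.

(2) Put $v_\ell=1+\tau^22^{-\ell}$. Then $\psi_\ell(u)=\sqrt{v_\ell}\,\psi(u/\sqrt{v_\ell})$ and $r_\ell^2=2^{-\ell}v_0/v_\ell$. Mehler's formula gives
\[
\Psi_\ell(\sqrt{v_0}\,u)=\frac{\sqrt{v_0}}{r_\ell}\,\E\psi\Bigl(r_\ell u+\sqrt{1-r_\ell^2}\,Z\Bigr)=\sqrt{v_0}\sum_{p\text{ odd}}\alpha_pr_\ell^{\,p-1}\mathsf h_p(u).
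\]
Moreover, $\alpha_1=\E[Z\psi(Z)]=a_q$ and $\E[\theta\mid\zeta]=\tau^2\zeta/v_0$. Therefore
\[
\E[\theta\Psi(\zeta)]=\tau^2ka_q,\qquad\|\Psi\|^2=v_0k^2a_q^2(1+\Gamma_{q,k}),
\]
which proves (2).

(3) The function $\psi$ is linear exactly when $q=1$, and $r_\ell$ decreases strictly from $r_0=1$. This gives $\Gamma_{1,k}=0$, and strict monotonicity in $k$ for $q\ge2$. For $p\ge3$, the sum $\sum_{\ell<k}r_\ell^{p-1}$ lies between $1$ and a constant depending only on $\tau$. It tends to $1$ as $p\to\infty$, uniformly in $k$.

As $q\to\infty$, we have $a_q\sim2\log q$ and
\[
\sum_p\alpha_p^2=\E\psi(Z)^2=\frac{q^2}{2q-1}\,a_{2q-1}\sim q\log q .
\]
Let $Z^*$ be the one among $Z_1,\dots,Z_q$ with the largest modulus. For fixed $p$,
\[
\alpha_p=\E[Z^*\mathsf h_p(Z^*)]=O\bigl((\log q)^{(p+1)/2}\bigr).
\]
So any fixed set of indices carries a vanishing fraction of $\sum_p\alpha_p^2$. Hence $k^2a_q^2\Gamma_{q,k}\sim q\log q$ uniformly in $k$, which is the stated equivalence. For bounded $q\ge2$, the bounds on $\sum_{\ell<k}r_\ell^{p-1}$ give $\Gamma_{q,k}\asymp k^{-2}$.

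Finally, suppose that $k\to\infty$ and $q/(k^2\log k)\to\lambda$. If $0<\lambda<\infty$, then $\log q\sim2\log k$ and $\Gamma_{q,k}\to\lambda/8$. If $\lambda$ is $0$ or $\infty$, the same limit follows from $\Gamma_{1,k}=0$ and $\Gamma_{q,k}\asymp q/(k^2\log q)$. Passing to subsequences proves the last assertion. Together with Theorems \ref{th:main} and \ref{th:train}, this also proves the theorem stated in the introduction.
\end{proof}

\end{document}
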